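\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\gdof}{GDoF}

\title{The exact distribution of PLS regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The finite-sample distribution of partial least squares (PLS) regression is derived for any fixed design with distinct eigenvalues, any coefficient vector and any number $n$ of directions. The sample space is split according to the pattern of shrinkages and expansions, and each piece is given explicit coordinates in which the algorithm can be inverted. Closed-form densities follow for every PLS direction, for every component, and for the difference between the PLS and least squares estimators. So do confidence regions for the directions that are valid in finite samples and asymptotically exact. For the estimator itself, the density, characteristic function, bias, mean squared error and degrees of freedom are obtained. These involve $n$ equations or $2n$ integrations, however many regressors there are. The density is unbounded whenever the design admits negative shrinkages.
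\end{abstract}

\section{Introduction}

PLS regression projects the response on a space built from that same response. This makes its sampling distribution hard to reach. Inference has rested on resampling or on the delta method \cite{Denham,Phatak}, and recent theory has provided rates and risk bounds \cite{CGM,CookForzani,HuckerReiss}. Exact results are classical for the first step, which involves a normalised Gaussian vector and a ratio of quadratic forms. At later steps, exact laws are known for the equivalent conjugate gradient iteration when the matrix is itself random and rotation invariant \cite{DeiftTrogdon,DumitriuEdelman}. That argument does not apply to a given design.

Foschi \cite{Foschi} names the distribution and the moments of the estimator as basic unknowns of the subject, and proposes to approach them through the shrinkage factors \cite{ButlerDenham,FrankFriedman}. He writes the shrinkage vector as an average of finitely many corner vectors, with weights built from multilinear functions of the squared responses (see also \cite{BGL}). He shows that, with $m$ eigenvalues and $n$ directions, exactly $\binom{m-1}{n}$ patterns of shrinkage and expansion occur. He also begins the study of the responses that produce a given shrinkage vector.

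That programme is carried through here. The key fact is that the residual after $n$ steps determines $m-1$ numbers, one in each gap of the spectrum, and that $n$ of these are the zeros of the residual polynomial. Every choice of $n$ gaps corresponds to exactly one response and to exactly one of the patterns above. The density of the residual is therefore an explicit sum with one term for each pattern. The same holds for the directions and the components. For the estimator, the multilinearity of the weights allows all $m$ coordinates of the noise to be integrated out. To the author's knowledge, these laws have not been obtained before beyond the first step.

Several ideas are borrowed. The splitting of $m-1$ interlacing points into two groups, with the resulting binomial count, is known in the inverse spectral theory of Jacobi matrices \cite{GesztesySimon,Gibson}. For $n=0$ the coordinates used below are those of the Dixon--Anderson integral \cite{Anderson}. Abrams and Kenyon \cite{AbramsKenyon} found an analogous finite-to-one map, with a Jacobian of the same form, for electrical networks. Theorem~\ref{thm:transform} follows the usual route to the density of a root of an estimating equation \cite{Geary,Skovgaard}, and Theorem~\ref{thm:moments} extends the integral method for ratios of quadratic forms \cite{Magnus}. Exchanging an expectation with a determinant is a device studied in \cite{DLM}.

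Section~\ref{sec:main} fixes the notation and states the main results. Section~\ref{sec:proofs} constructs the coordinates and contains the proofs. Section~\ref{sec:discussion} gives examples, the confidence regions, and a limit law for a case in which the delta method fails.

\section{Distributions for PLS regressions}\label{sec:main}

Let $\tilde y\sim N(X\tilde\beta,\sigma^2I_N)$, where $X$ is fixed and has rank $m\ge2$. Let $X=U\Lambda^{1/2}W^T$ be its thin singular value decomposition, and assume $\lambda_1>\dots>\lambda_m>0$. Put
\[
y=U^T\tilde y\sim N(\mu,\sigma^2I_m),\qquad \mu=\Lambda^{1/2}\beta,\qquad \beta=W^T\tilde\beta,\qquad \psi_i=y_i^2 .
\]
The density of $y$ is denoted by $f$. The vector called $y$ in \cite{Foschi} is $\Lambda^{1/2}$ times the present one. As there, $Y,\Psi,\Omega,Z$ are the diagonal matrices of $y,\psi,\omega,z$, the family of $n$-subsets of $\{1,\dots,m\}$ is $[m,n]$, and $\psi^\tau=\prod_{i\in\tau}\psi_i$.

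The PLS fit $\hat y=\hat y_n$ is the orthogonal projection of $y$ on the span of $\Lambda y,\dots,\Lambda^ny$, and the estimator is $\hat\beta=\Lambda^{-1/2}\hat y$ \cite{Helland}. Let $0\le n<m$ and let $A$ be the $m\times n$ matrix with entries $\lambda_i^j$, $j=1,\dots,n$. Any $n$ rows of $A$ are linearly independent. If $y$ has at least $n$ non-zero entries, then $\hat y=\Omega y$, where the shrinkage vector $\omega$ is uniquely determined by
\begin{equation}\label{eq:normal}
\omega=A\alpha,\qquad z=\ones-\omega,\qquad A^T\Psi z=0 .
\end{equation}
The solution $\alpha$ is denoted by $\hat\alpha$. Thus $z_i=R(\lambda_i)$ for a polynomial $R$ of degree at most $n$ with $R(0)=1$.

Three further outputs of the algorithm will be studied:
\[
r=r_n=y-\hat y_n=Zy,\qquad
w_{n+1}=\frac{\Lambda^{1/2}r_n}{\|\Lambda^{1/2}r_n\|},\qquad
u_{n+1}=\hat y_{n+1}-\hat y_n .
\]
The \emph{residual} $r$ equals $\Lambda^{1/2}(\hat\beta_{\rm OLS}-\hat\beta)$, and $\|r\|^2=y^Tr=\sum_i\psi_iz_i$. The \emph{direction} $w_{n+1}$ is the weight vector of step $n+1$. The \emph{component} $u_{n+1}$ is the score vector of that step multiplied by its regression coefficient.

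One earlier result is needed, the averaging formula of \cite{BGL,Foschi}. Let $A_\tau$ consist of the rows of $A$ indexed by $\tau\in[m,n]$, and put $\pi_\tau=(\det A_\tau)^2$. Then
\begin{equation}\label{eq:avg}
D(\psi):=\det(A^T\Psi A)=\sum_{\tau}\pi_\tau\psi^\tau,\qquad
z(\psi)=\sum_\tau p_\tau z_{(\tau)},\qquad p_\tau=\frac{\pi_\tau\psi^\tau}{D(\psi)},
\end{equation}
where $z_{(\tau),i}=\prod_{j\in\tau}(1-\lambda_i/\lambda_j)$. The entries of the vectors $\omega_{(\tau)}=\ones-z_{(\tau)}$ are the \emph{corner shrinkages}.

\subsection{Main results}

Consider the box and the constants
\[
\mathcal B=\{\xi\in\Real^{m-1}:\lambda_{j+1}<\xi_j<\lambda_j\ \text{for all }j\},\qquad
\ell_i=\prod_{k\ne i}\Big(1-\frac{\lambda_i}{\lambda_k}\Big)^{-1}.
\]
For $S\subseteq\{1,\dots,m-1\}$, with complement $S^c$, and for $\xi\in\mathcal B$, put
\[
z^S_i(\xi)=\prod_{j\in S}\Big(1-\frac{\lambda_i}{\xi_j}\Big),\qquad Z_S(\xi)=\diag\big(z^S(\xi)\big).
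\]
A vector $\psi\in(0,\infty)^m$ has \emph{pattern} $S$ if no entry of $z(\psi)$ vanishes and $z_jz_{j+1}<0$ exactly for $j\in S$. The set of these vectors is the \emph{cell} $\mathcal C_S$. Write $\Delta(x)=\prod_{i<j}|x_i-x_j|$.

\begin{theorem}[Coordinates and joint law]\label{thm:chart}
The cells $\mathcal C_S$, $S\in[m-1,n]$, partition the set of $\psi\in(0,\infty)^m$ for which no $z_i$ vanishes. This set has full measure. For each such $S$, the formula
\begin{equation}\label{eq:chart}
\psi_i=\rho\,\ell_i\,\frac{z_i^{S^c}(\xi)}{z_i^S(\xi)},\qquad i=1,\dots,m,
\end{equation}
defines a diffeomorphism of $(0,\infty)\times\mathcal B$ onto $\mathcal C_S$, under which
\[
\omega=\ones-z^S(\xi),\qquad \|r\|^2=\rho .
\]
The joint density of $(S,\rho,\xi)$, with respect to counting measure in $S$ and Lebesgue measure in $(\rho,\xi)$, is
\begin{equation}\label{eq:joint}
\frac{\Delta(\lambda)\Delta(\xi)}{\rho\prod_{i,j}|\lambda_i-\xi_j|}
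\prod_{i=1}^m\sqrt{\frac{\psi_i}{2\pi\sigma^2}}\;
\exp\Big(-\frac{\psi_i+\mu_i^2}{2\sigma^2}\Big)\cosh\Big(\frac{\mu_i\sqrt{\psi_i}}{\sigma^2}\Big),
\end{equation}
with $\psi$ given by \eqref{eq:chart}.
\end{theorem}

The $n$ coordinates $\xi_j$, $j\in S$, thus describe the shrinkage vector. The others, together with $\rho$, describe the squared responses that produce it.

For $v\in\Real^m$ without zero entries, let $\xi(v)\in\mathcal B$ list the roots of
\begin{equation}\label{eq:secular}
\sum_{i=1}^m\frac{v_i^2}{\lambda_i-x}=0 .
\end{equation}
There is one root in each gap of the spectrum. These roots are the eigenvalues of $\Lambda$ compressed to $v^\perp$, and they depend only on the line through $v$.

\begin{theorem}[Residuals, directions and components]\label{thm:closed}
Let $0\le n<m$ and let $y$ have any density $f$, Gaussian or not. All sums below run over $S\in[m-1,n]$.
\begin{description}
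\item[a)] The density of $r_n$ at $v$ is
\[
\sum_S\frac{f(Z_S^{-1}v)}{|\det Z_S|},\qquad Z_S=Z_S\big(\xi(\Lambda^{1/2}v)\big).
\]
\item[b)] The density of $w_{n+1}$ at $w$, with respect to surface measure on the unit sphere, is
\[
\sum_S\frac1{|\det H_S|}\int_0^\infty f(tH_S^{-1}w)\,t^{m-1}dt,\qquad H_S=\Lambda^{1/2}Z_S\big(\xi(w)\big).
\]
\item[c)] The density of $u_{n+1}$ at $v$ is
\[
\sum_S\frac{f(K_S^{-1}v)}{|\det K_S|},\qquad K_S=\frac{v^T\Lambda^{-1}v}{v^Tv}\,\Lambda Z_S\big(\xi(v)\big).
\]
\end{description}
\end{theorem}

In the Gaussian model the integral in b) is a partial moment of a univariate normal law. For $\mu=0$ it equals $\frac12\Gamma(m/2)\pi^{-m/2}\|H_S^{-1}w\|^{-m}$.

The remaining results concern the estimator, in the Gaussian model with $1\le n<m$. They are stated for $\hat y=\Lambda^{1/2}\hat\beta$. For $v\in\Real^m$ define
\[
G_v(\alpha)=\sum_{i=1}^mv_i^2\Big(\frac1{\omega_i}+\log|\omega_i|\Big),\qquad\omega=A\alpha,
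\]
on the set of $\alpha\in\Real^n$ for which no $\omega_i$ vanishes.

\begin{theorem}[Density of the estimator]\label{thm:density}
For almost every $v$, the function $G_v$ has finitely many stationary points, and the density of $\hat y$ at $v$ is
\begin{equation}\label{eq:density}
\sum_{\alpha:\,\nabla G_v(\alpha)=0}
\frac{f(\Omega^{-1}v)\,D(\psi)}{|\det\Omega\,\det\nabla^2G_v(\alpha)|},\qquad \psi_i=\frac{v_i^2}{\omega_i^2}.
\end{equation}
Moreover, the following hold for every $\beta$ and $\sigma$.
\begin{description}
\item[a)] If all corner shrinkages lie in $(0,2)$, then the sum has at most one term, the density is bounded, and $\hat\beta$ determines $\hat\beta_{\rm OLS}$ almost surely. This is the case for every $n$ if $\lambda_1<2\lambda_m$.
\item[b)] If some corner shrinkage is zero or negative, then the density is not essentially bounded.
\item[c)] For $n=2$ the density is bounded if and only if $(\lambda_1/\lambda_{m-1}-1)(\lambda_1/\lambda_m-1)<1$.
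\end{description}
\end{theorem}

Marginal laws are more conveniently read from the characteristic function, which requires no equations to be solved. For $\alpha,q\in\Real^n$ and $s\in\Real^m$, put $\omega=A\alpha$ and
\begin{align*}
t_k&=(1-\omega_k)(Aq)_k,\qquad b_k=s_k\omega_k,\qquad \gamma_k=(1-2\ii\sigma^2t_k)^{-1},\\
g_k&=\gamma_k^{1/2}\exp\big\{\gamma_k(\ii t_k\mu_k^2+\ii b_k\mu_k-\sigma^2b_k^2/2)\big\},\\
\tilde\psi_k&=\sigma^2\gamma_k+\gamma_k^2(\mu_k+\ii\sigma^2b_k)^2,
\end{align*}
where the principal square root is taken.

\begin{theorem}[Law of the shrinkages and characteristic function]\label{thm:transform}
If no $\omega_k$ equals one, the integral
\[
F(\alpha,s)=(2\pi)^{-n}\int_{\Real^n}D(\tilde\psi)\prod_{k=1}^mg_k\;dq
\]
converges absolutely. The coefficient vector $\hat\alpha$ of the shrinkages has density $F(\cdot,0)$, and
\[
\E e^{\ii s^T\hat y}=\int_{\Real^n}F(\alpha,s)\,d\alpha .
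\]
Derivatives in $s$, and hence moments of all orders, may be computed inside the two integrals.
\end{theorem}

For the moments of most interest there is a real formula. For $c\in\mathbb C^n$ put
\begin{gather*}
\kappa_i=\frac1{1+|(Ac)_i|^2},\qquad \bar\psi_i=\kappa_i^2\mu_i^2+\kappa_i\sigma^2,\qquad \bar z=z(\bar\psi),\\
\nu(dc)=(2\pi\sigma^2)^{-n}D(\bar\psi)\prod_{i=1}^m\kappa_i^{1/2}e^{-(1-\kappa_i)\mu_i^2/(2\sigma^2)}\,dc .
\end{gather*}
Here $\bar z$ comes from a deterministic PLS run with squared responses $\bar\psi$. The generalised degrees of freedom \cite{KramerSugiyama} are $\gdof=\sigma^{-2}\E[(y-\mu)^T\hat y]$.

\begin{theorem}[Bias, degrees of freedom and risk]\label{thm:moments}
The measure $\nu$ is a probability measure, and
\begin{align*}
\E\omega&=\ones-\int\bar z\,d\nu,\\
\E\hat\beta_k&=\beta_k\Big(1-\int\kappa_k\bar z_k\,d\nu\Big),\\
\gdof&=m-\sum_{k=1}^m\int\kappa_k\bar z_k\Big(1-(1-\kappa_k)\frac{\mu_k^2}{\sigma^2}\Big)d\nu,\\
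\E\|\hat y-\mu\|^2&=m\sigma^2+\sum_{k=1}^m\int\kappa_k\bar z_k\big((2-\kappa_k)\mu_k^2-\sigma^2\big)\,d\nu .
\end{align*}
\end{theorem}

\section{From the geometry to the distribution}\label{sec:proofs}

\subsection{Coordinates on the cells}

The numbers $\ell_i$ are the values at zero of the Lagrange polynomials with nodes $\lambda_1,\dots,\lambda_m$. Hence
\begin{equation}\label{eq:lagrange}
\sum_{i=1}^m\ell_i\,p(\lambda_i)=p(0)\qquad\text{for every polynomial $p$ with }\deg p\le m-1 .
\end{equation}
The sign of $\ell_i$ is $(-1)^{m-i}$.

\begin{lemma}\label{lem:kernel}
The null space of $A^T$ consists of the vectors $(\ell_iQ(\lambda_i))_{i}$, where $Q$ is a polynomial of degree at most $m-1-n$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:lagrange} to $x^jQ(x)$, $j=1,\dots,n$. This shows that these vectors lie in the null space. They form a space of dimension $m-n$, and $A$ has rank $n$.
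\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chart}]
Fix $S\in[m-1,n]$, $\rho>0$ and $\xi\in\mathcal B$, and define $\psi$ by \eqref{eq:chart}. The factor $1-\lambda_i/\xi_j$ is negative exactly when $j\ge i$. The ratio in \eqref{eq:chart} therefore has sign $(-1)^{m-i}$, and $\psi_i>0$.

Since $\psi_iz_i^S=\rho\ell_iz_i^{S^c}$ and $S^c$ has $m-1-n$ elements, Lemma~\ref{lem:kernel} gives $A^T\Psi z^S=0$. Also $\ones-z^S$ lies in the range of $A$. By uniqueness in \eqref{eq:normal}, $z(\psi)=z^S(\xi)$, so $\psi\in\mathcal C_S$. By \eqref{eq:lagrange}, $\|r\|^2=\sum_i\psi_iz_i=\rho$.

Conversely, let $\psi>0$ be such that no $z_i=R(\lambda_i)$ vanishes, and put $\rho=\sum_i\psi_iz_i=\|r\|^2>0$. By Lemma~\ref{lem:kernel} there is a unique $Q$ of degree at most $m-1-n$ with
\[
\psi_iR(\lambda_i)=\rho\,\ell_iQ(\lambda_i),\qquad i=1,\dots,m.
\]
Summing over $i$ gives $Q(0)=1$. Multiplying by $R(\lambda_i)$ gives $\ell_i(QR)(\lambda_i)>0$. Thus $QR$ changes sign in each of the $m-1$ gaps. As its degree is at most $m-1$, it has one simple zero $\xi_j$ in each gap and no other zeros, and $R$ has degree exactly $n$. Let $S$ index the zeros of $R$. Then \eqref{eq:chart} holds.

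The objects $R$, $\rho$ and $Q$ are determined by $\psi$. Therefore \eqref{eq:chart} is a bijection onto $\mathcal C_S$, and the cells form the stated partition. By \eqref{eq:avg}, $Dz_i$ is a polynomial in $\psi$. It is not the zero polynomial, because $z_{(\tau),i}\neq0$ when $i\notin\tau$. So the excluded set is null.

It remains to compute the Jacobian. From \eqref{eq:chart},
\[
\frac{\partial\log\psi_i}{\partial\log\rho}=1,\qquad
\frac{\partial\log\psi_i}{\partial\xi_j}=\pm\Big(\frac1{\xi_j-\lambda_i}-\frac1{\xi_j}\Big),
\]
where the sign depends only on whether $j\in S$. The terms $1/\xi_j$ are removed by column operations. What remains is Cauchy's determinant with one node sent to infinity, so
\begin{equation}\label{eq:volume}
\prod_{i=1}^m\frac{d\psi_i}{\psi_i}=\frac{\Delta(\lambda)\Delta(\xi)}{\prod_{i,j}|\lambda_i-\xi_j|}\,\frac{d\rho}{\rho}\,d\xi .
\end{equation}
This factor never vanishes, so the bijection is a diffeomorphism. The $i$-th factor of the product in \eqref{eq:joint} is $\psi_i$ times the density of $y_i^2$. Hence \eqref{eq:joint} follows from \eqref{eq:volume}.
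\end{proof}

\subsection{Inverting the algorithm}

The right-hand side of \eqref{eq:volume} depends neither on $S$ nor on $n$. This is the source of the next lemma. Let $\mathcal Y_S=\{y:\psi\in\mathcal C_S\}$ and $\Real_*^m=(\Real\setminus\{0\})^m$.

\begin{lemma}\label{lem:inverse}
For every $S\in[m-1,n]$, the map $y\mapsto r_n$ is a diffeomorphism of $\mathcal Y_S$ onto $\Real_*^m$. It carries the measure $\prod_idy_i/|y_i|$ to $\prod_idr_i/|r_i|$. Its inverse is
\[
y=Z_S\big(\xi(\Lambda^{1/2}r)\big)^{-1}r .
\]
\end{lemma}

\begin{proof}
In the coordinates of $\mathcal C_S$,
\begin{equation}\label{eq:rsq}
r_i^2=\psi_iz_i^2=\rho\,\ell_i\,\Xi(\lambda_i),\qquad \Xi(x)=\prod_{j=1}^{m-1}(1-x/\xi_j).
\end{equation}
This is \eqref{eq:chart} for $n=0$ and $S=\emptyset$, whose cell is the whole positive orthant. Therefore $\psi\mapsto(r_i^2)_i$ is a diffeomorphism of $\mathcal C_S$ onto that orthant. By \eqref{eq:volume}, applied once to $S$ and once to $\emptyset$, it preserves $\prod_id\psi_i/\psi_i$. The signs of $z$ are constant on $\mathcal C_S$, so the signs of $y$ and of $r$ determine each other. This proves the first two claims.

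For the last claim, apply \eqref{eq:lagrange} to the polynomial $x\,\Xi(x)/(x-\xi_j)$. Together with \eqref{eq:rsq} this gives $\sum_i\lambda_ir_i^2/(\lambda_i-\xi_j)=0$. Thus $\xi=\xi(\Lambda^{1/2}r)$, while $r=Z_S(\xi)y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
a) By Lemma~\ref{lem:inverse}, the absolute Jacobian of $y\mapsto r$ on $\mathcal Y_S$ is $\prod_i|r_i/y_i|=|\det Z_S|$. The sets $\mathcal Y_S$ are disjoint and cover almost all of $\Real^m$. Change variables on each of them and add the results.

b) By a), the vector $\Lambda^{1/2}r$ has density $\sum_Sf(H_S^{-1}v)/|\det H_S|$ at $v$, where $H_S=\Lambda^{1/2}Z_S(\xi(v))$. The matrix $H_S$ is constant along rays. Pass to polar coordinates and integrate out the radius.

c) Let $r'=R'(\Lambda)y'$ be the residual after $n$ steps for the response $y'=\Lambda^{1/2}y$, and put $e=\Lambda^{1/2}r'=R'(\Lambda)\Lambda y$. This vector lies in the span of $\Lambda y,\dots,\Lambda^{n+1}y$, and $e^T\Lambda^jy=r'^T\Lambda^jy'=0$ for $j=1,\dots,n$. So $u_{n+1}$ is the projection of $y$ on $e$. Since $e^Ty=r'^Ty'=\|r'\|^2=e^T\Lambda^{-1}e$,
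\[
u_{n+1}=a(e)\,e,\qquad a(e)=\frac{e^T\Lambda^{-1}e}{e^Te}.
\]
By a) applied to $y'$, the vector $e$ has density $\sum_Sf((\Lambda Z_S)^{-1}e)/|\det(\Lambda Z_S)|$, with $Z_S=Z_S(\xi(e))$. The map $e\mapsto a(e)e$ rescales each ray by a positive constant. It is therefore a bijection with Jacobian $a^m$, and it leaves $a$ and $\xi$ unchanged. The formula follows.
\end{proof}

\begin{remark}
Let $z$ have pattern $S$. It is conjectured in \cite{Foschi} that the cone $\{\psi\ge0:A^TZ\psi=0\}$ is generated by vectors with $n+1$ non-zero entries. This is true. The support of an extremal ray indexes a minimal dependent set of rows of $ZA$, so it has $n+1$ elements. By Lemma~\ref{lem:kernel}, applied to these $n+1$ nodes, $\psi_iz_i$ alternates in sign along the support. Hence the support contains one index from each of the $n+1$ runs of constant sign in $z$. Conversely, by the same lemma, each such choice of indices gives exactly one ray.
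\end{remark}

\subsection{The density of the estimator}

The map $\Phi:y\mapsto\hat y$ is rational, and it is smooth wherever $D(\psi)>0$. Let $J$ be its Jacobian matrix.

\begin{lemma}\label{lem:det}
Wherever $D(\psi)>0$,
\begin{equation}\label{eq:detJ}
\det J=\sum_{\tau\in[m,n]}p_\tau\prod_{i\in\tau}(2-\omega_i)\prod_{i\notin\tau}\omega_i .
\end{equation}
If $v=\Phi(y)$ has no zero entries, then also $\det J=\det\Omega\,\det\nabla^2G_v(\hat\alpha)/D(\psi)$.
\end{lemma}

\begin{proof}
Put $M=A^T\Psi A$. Differentiating \eqref{eq:normal} gives $M\,d\hat\alpha=2A^TYZ\,dy$, so
\[
J=\Omega+2YAM^{-1}A^TYZ .
\]
If $\Omega$ is invertible, the identity $\det(I+BC)=\det(I+CB)$ gives
\[
\det J=\det\Omega\;\frac{\det\big(A^T\Psi(2\Omega^{-1}-I)A\big)}{D(\psi)} .
\]
The Cauchy--Binet formula turns this into \eqref{eq:detJ}. With $y$ held fixed and $Z=I-\Omega$, this is a polynomial identity in $\omega$, so invertibility of $\Omega$ is not needed. Finally,
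\begin{equation}\label{eq:derivs}
\nabla G_v=-A^T\Big(\frac{v_i^2(1-\omega_i)}{\omega_i^2}\Big)_i,\qquad
\nabla^2G_v=A^T\diag\Big(\frac{v_i^2(2-\omega_i)}{\omega_i^3}\Big)A .
\end{equation}
The second claim follows because $v_i^2/\omega_i^2=\psi_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
When $y$ is the indicator vector of $\{1,\dots,n\}$, one has $\omega_i=1$ for $i\le n$ and $0<\omega_i<1$ for $i>n$. So $\det J>0$ there. Being a non-zero rational function, $\det J$ vanishes only on a null set. By the area formula, $\hat y$ has density $\sum_{\Phi(y)=v}f(y)/|\det J(y)|$.

By Sard's theorem, almost every $v$ is a regular value. Its preimage is then a discrete semialgebraic set, and is therefore finite. For $v\in\Real^m_*$, comparison of \eqref{eq:derivs} with \eqref{eq:normal} shows that $y=\Omega^{-1}v$ is a one-to-one correspondence between stationary points of $G_v$ and preimages of $v$. Lemma~\ref{lem:det} now gives \eqref{eq:density}.

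a) By \eqref{eq:avg}, there is a $\delta>0$ such that $\delta\le\omega_i\le2-\delta$ for all $y$ and $i$. Hence every stationary point lies in the convex set $\{\alpha:0<(A\alpha)_i<2\text{ for all }i\}$. By \eqref{eq:derivs}, $G_v$ is strictly convex on that set, so there is at most one stationary point. Consequently $\Phi$ is injective on $\Real_*^m$. By \eqref{eq:detJ}, $\det J\ge\delta^m$, which bounds the density. If $\lambda_1<2\lambda_m$, then $|1-\lambda_i/\lambda_j|<1$ for all $i,j$, so $|z_{(\tau),i}|<1$.

b) Let $\omega_{(\tau),i}\le0$. Then $i\notin\tau$. Put $T=\tau\cup\{i\}$, let $i'$ be the largest index in $T$, and let $\tau'=T\setminus\{i'\}$. Then $0<\omega_{(\tau'),i'}<1$. Move $y$ along the segment from the indicator vector of $\tau$ to that of $\tau'$. On this segment $D(\psi)>0$, and only subsets of $T$ have positive weight. So \eqref{eq:detJ} factors as
\[
\det J=\Big(\prod_{k\notin T}\omega_k\Big)\sum_{\substack{\eta\subset T\\|\eta|=n}}p_\eta\prod_{k\in\eta}(2-\omega_k)\prod_{k\in T\setminus\eta}\omega_k .
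\]
The sum is continuous. It equals $\omega_{(\tau),i}\le0$ at one end and $\omega_{(\tau'),i'}>0$ at the other. Hence $\det J(y_0)=0$ at some point $y_0$ of the segment.

For balls $B$ shrinking to $y_0$, it follows that $\vol\Phi(B)\le\int_B|\det J|=o(\vol B)$. On the other hand, $\Prob(\hat y\in\Phi(B))\ge\Prob(y\in B)\ge\frac12f(y_0)\vol B$ for small $B$. No bounded density is compatible with these two estimates.

c) Call the product in the statement $\vartheta$. It equals $z_{(\{m-1,m\}),1}$, so b) applies if $\vartheta\ge1$. Suppose $\vartheta<1$, and let $\tau=\{j<k\}$ and $i\notin\tau$. If $i>k$, then $0<z_{(\tau),i}<1$. If $i<j$, then $0<z_{(\tau),i}\le\vartheta$. If $j<i<k$, then
\[
|z_{(\tau),i}|\le(\lambda_j/\lambda_i-1)(\lambda_i/\lambda_k-1)\le\vartheta .
\]
So a) applies.
\end{proof}

\subsection{Integrating out the noise}

The last two proofs use the same observation. The polynomials $D$ and $Dz_k$ have degree at most one in each $\psi_i$. Their integrals against a product measure of total mass one are therefore obtained by replacing each $\psi_i$ with its mean.

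\begin{proof}[Proof of Theorem~\ref{thm:transform}]
Completing the square gives
\[
\E e^{\ii(t_ky_k^2+b_ky_k)}=g_k,\qquad \E\big[y_k^2e^{\ii(t_ky_k^2+b_ky_k)}\big]=g_k\tilde\psi_k .
\]
By independence and \eqref{eq:avg},
\begin{equation}\label{eq:product}
\E\Big[D(\psi)\prod_ke^{\ii(t_ky_k^2+b_ky_k)}\Big]=D(\tilde\psi)\prod_kg_k .
\end{equation}
The real part of the exponent in $g_k$ is $-\frac12\sigma^2|\gamma_k|^2(b_k+2t_k\mu_k)^2$, so $|g_k|\le|\gamma_k|^{1/2}\le1$.

Let $\mathcal O$ be the set of $\alpha$ for which no $\omega_k$ equals one, and fix $s$. For $\alpha$ in a compact subset of $\mathcal O$, one has $|\tilde\psi_k|\le C|\gamma_k|$ and $|\gamma_k|\le C/(1+|(Aq)_k|)$. Therefore
\begin{equation}\label{eq:dom}
\Big|D(\tilde\psi)\prod_kg_k\Big|\le C'\sum_{\tau\in[m,n]}\prod_{k\in\tau}\big(1+|(Aq)_k|\big)^{-3/2}.
\end{equation}
The right-hand side is integrable in $q$, because each $A_\tau$ is invertible.

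Let $h$ be continuous with compact support in $\mathcal O$, and let $\varphi_\delta$ be the $N(0,\delta I_n)$ density. Consider
\[
I_\delta=\int h(\alpha)\,e^{\ii s^T\diag(A\alpha)y}\,D(\psi)\,\varphi_\delta\big(A^T\Psi(\ones-A\alpha)\big)\,d\alpha .
\]
The argument of $\varphi_\delta$ equals $M(\hat\alpha-\alpha)$, where $M=A^T\Psi A$ has determinant $D(\psi)$. Taking it as the new variable shows that $|I_\delta|\le\sup|h|$ and that $I_\delta\to h(\hat\alpha)e^{\ii s^T\hat y}$ almost surely as $\delta\to0$.

Now insert $\varphi_\delta(x)=(2\pi)^{-n}\int e^{\ii q^Tx-\delta\|q\|^2/2}dq$, and note that $q^TA^T\Psi(\ones-A\alpha)=\sum_kt_ky_k^2$. Fubini's theorem and \eqref{eq:product} give
\[
\E I_\delta=(2\pi)^{-n}\iint h(\alpha)\,e^{-\delta\|q\|^2/2}D(\tilde\psi)\prod_kg_k\;dq\,d\alpha .
\]
By \eqref{eq:dom} and dominated convergence,
\[
\E\big[h(\hat\alpha)e^{\ii s^T\hat y}\big]=\int h(\alpha)F(\alpha,s)\,d\alpha .
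\]
Thus $F(\cdot,s)$ is the density on $\mathcal O$ of the finite complex measure $B\mapsto\E[1_B(\hat\alpha)e^{\ii s^T\hat y}]$. By Theorem~\ref{thm:chart}, $\hat\alpha\in\mathcal O$ almost surely. Taking $s=0$ gives the density of $\hat\alpha$, and taking the total mass gives the characteristic function.

For derivatives, differentiate the integrand of $I_\delta$ in $s$ and repeat the argument. The bound on $|I_\delta|$ becomes a polynomial in $\|y\|$. The derivatives of $g_k$ and $g_k\tilde\psi_k$ are still $O(|\gamma_k|^{1/2})$ and $O(|\gamma_k|^{3/2})$, so \eqref{eq:dom} persists. The limiting measure is finite because $\|\hat y\|\le\|y\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
A complex Gaussian integral gives
\[
\frac1{D(\psi)}=(2\pi\sigma^2)^{-n}\int_{\mathbb C^n}\prod_i\exp\Big(-\frac{|(Ac)_i|^2y_i^2}{2\sigma^2}\Big)dc .
\]
The $i$-th factor times the $N(\mu_i,\sigma^2)$ density equals $\kappa_i^{1/2}e^{-(1-\kappa_i)\mu_i^2/(2\sigma^2)}$ times the $N(\kappa_i\mu_i,\kappa_i\sigma^2)$ density. The latter has second moment $\bar\psi_i$. Since $0\le p_\tau\le1$, Fubini's theorem applies, and for $k\notin\tau$ it gives
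\[
\E p_\tau=\int p_\tau(\bar\psi)\,d\nu,\qquad
\E[y_kp_\tau]=\int\kappa_k\mu_k\,p_\tau(\bar\psi)\,d\nu,\qquad
\E[y_k^2p_\tau]=\int\bar\psi_k\,p_\tau(\bar\psi)\,d\nu .
\]
Summing the first identity over $\tau$ shows that $\nu$ has mass one. Next, multiply each identity by $z_{(\tau),k}$ and sum over $\tau$. The terms with $k\in\tau$ are not needed, because $z_{(\tau),k}=0$ for them. The result is
\[
\E z_k=\int\bar z_k\,d\nu,\qquad \E r_k=\mu_k\int\kappa_k\bar z_k\,d\nu,\qquad \E[y_kr_k]=\int\bar\psi_k\bar z_k\,d\nu .
\]
The formulas for $\E\omega$ and $\E\hat\beta_k$ follow at once. Finally, $\hat y=y-r$ and $\|r\|^2=y^Tr$ imply
\[
\sigma^2\gdof=m\sigma^2-\E[y^Tr]+\mu^T\E r,\qquad
\E\|\hat y-\mu\|^2=m\sigma^2-\E[y^Tr]+2\mu^T\E r .
\]
Substitution gives the other two formulas.
\end{proof}

\section{Discussion and examples}\label{sec:discussion}

\subsection{Examples}

\begin{example}
Let $\lambda=(5,3,1)$, $n=1$ and $v=(3,\sqrt{10},3\sqrt5)$. Then $\xi(\Lambda^{1/2}v)=(4,2)$. The two patterns give $z=(-\frac14,\frac14,\frac34)$ and $z=(-\frac32,-\frac12,\frac12)$. The density of the residual at $v$ is
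\[
\tfrac{64}3\,f(-12,\,4\sqrt{10},\,4\sqrt5)+\tfrac83\,f(-2,\,-2\sqrt{10},\,6\sqrt5).
\]
As a check, $\hat\alpha=\sum\lambda_i\psi_i/\sum\lambda_i^2\psi_i$ equals $1/4$ and $1/2$ at these two responses.
\end{example}

\begin{example}
Let $n=m-1$. There is only one pattern, and \eqref{eq:chart} reads $\psi_i=\rho\ell_i/z_i$. Since $\sum_i\ell_iz_i=1$, it follows that $1/\rho=\sum_i\ell_i^2/y_i^2$. When $\mu=0$, the variables $\sigma^2/y_i^2$ are independent and strictly stable of index $1/2$. Hence
\[
\|r\|^2\sim\frac{\sigma^2\chi_1^2}{(\sum_i|\ell_i|)^2},\qquad \gdof=m-\Big(\sum_i|\ell_i|\Big)^{-2}.
\]
For $m=2$ this gives $\gdof=2-(\lambda_1-\lambda_2)^2/(\lambda_1+\lambda_2)^2$. Theorem~\ref{thm:moments} gives the same value, in the form
\[
2-\frac{(\lambda_1-\lambda_2)^2}2\int_0^\infty\big[(1+\lambda_1^2x)(1+\lambda_2^2x)\big]^{-3/2}dx .
\]
\end{example}

\begin{example}
The design with five regressors and correlations $e^{-|i-j|/3}$ studied in \cite{Foschi} has negative corner shrinkages for $n=2,3,4$. By Theorem~\ref{thm:density}, the PLS estimator has an unbounded density at each of these steps, for every $\beta$ and every noise level.
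\end{example}

\subsection{Confidence regions for the PLS directions}

For $v$ with more than $n$ non-zero entries, let $w_{n+1}(v)$ be the direction computed from the response $v$. The population direction is $w_{n+1}(\mu)$. By Lemma~\ref{lem:inverse}, prescribing a value without zero entries for it confines $\mu$ to finitely many known lines. An argument of Anderson--Rubin type \cite{AndersonRubin} is therefore available.

Assume $N>m$, and let $\hat\sigma^2$ be the least squares estimator of the variance. Let $d(y,v)$ be the distance from $y$ to the line through $v$, and let $F_*$ be the $1-\epsilon$ quantile of the $F_{m-1,N-m}$ law. Define
\[
\mathcal R_n=\{\pm w_{n+1}(v):\ d(y,v)^2\le(m-1)\hat\sigma^2F_*\}.
\]

\begin{corollary}\label{cor:regions}
The regions $\mathcal R_n$ have the following properties.
\begin{description}
\item[a)] A unit vector $w$ without zero entries belongs to $\mathcal R_n$ if and only if
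\[
\min_{S\in[m-1,n]}d(y,H_S^{-1}w)^2\le(m-1)\hat\sigma^2F_*,\qquad H_S=\Lambda^{1/2}Z_S(\xi(w)).
\]
\item[b)] For every $\mu\ne0$ and $\sigma>0$, with probability at least $1-\epsilon$, the region $\mathcal R_n$ contains $w_{n+1}(\mu)$ simultaneously for all $n$ for which that direction is defined.
\item[c)] If $w_{n+1}(\mu)$ has no zero entries, the coverage of the single region $\mathcal R_n$ tends to $1-\epsilon$ as $\sigma\to0$.
\end{description}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:inverse}, $w_{n+1}(v)=\pm w$ holds exactly when $v$ is a non-zero multiple of some $H_S^{-1}w$. This gives a).

The variable $d(y,\mu)^2/\sigma^2$ has the $\chi^2_{m-1}$ law and is independent of $\hat\sigma^2$. So the event $d(y,\mu)^2\le(m-1)\hat\sigma^2F_*$ has probability $1-\epsilon$. On this event every region covers its target, which gives b).

For c), take $w=w_{n+1}(\mu)$ in a). The lines there are distinct, since they have different patterns, and one of them contains $\mu$. As $\sigma\to0$, the distance from $y$ to each of the others tends to a positive limit, while $\hat\sigma^2\to0$ in probability. So the probability that one of the other lines satisfies the inequality tends to zero.
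\end{proof}

By b) and c), covering all the directions at once costs asymptotically no more than covering one of them.

\subsection{More directions than relevant components}

Suppose that $\mu$ has only $k$ non-zero entries and that $n>k$ directions are used. Then $D(\psi)$ vanishes at $y=\mu$, and the usual linearisation is unavailable. The exact law supplies the limit.

\begin{corollary}\label{cor:limit}
Let $\mu$ have support $\tau_0$, with $|\tau_0|=k<n<m$, and let $\sigma\to0$. The entries of $r_n/\sigma$ indexed by $\tau_0$ tend to zero. The others converge in law to the density of Theorem~\ref{thm:closed} a), taken with $n-k$ directions, the eigenvalues $(\lambda_i)_{i\notin\tau_0}$, and $f$ the density of independent $N(0,z_{(\tau_0),i}^2)$ variables. This limit is not Gaussian.
\end{corollary}

\begin{proof}
The reduction is the deflation of \cite[Corollary 3.3]{Foschi}, applied to $k$ coordinates at once. Write $y=\mu+\sigma\varepsilon$, with $\varepsilon$ fixed and without zero entries. In \eqref{eq:avg}, the sets $\tau$ that do not contain $\tau_0$ have total weight $O(\sigma^2)$. So $z_i=O(\sigma^2)$ and $r_i/\sigma\to0$ for $i\in\tau_0$.

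For $\tau=\tau_0\cup\eta$ with $|\eta|=n-k$, the Vandermonde formula gives
\[
\pi_\tau=C\,\pi_\eta\prod_{i\in\eta}z_{(\tau_0),i}^2,\qquad z_{(\tau),i}=z_{(\tau_0),i}\,z_{(\eta),i}.
\]
Here $\pi_\eta$ refers to $n-k$ directions and $C$ does not depend on $\eta$. Hence, outside $\tau_0$, the vector $r_n/\sigma$ tends to the residual after $n-k$ steps for the response $(z_{(\tau_0),i}\varepsilon_i)_{i\notin\tau_0}$.

Along a ray towards the origin, the limiting density tends to $f(0)\sum_S|\det Z_S|^{-1}$. This is unbounded over rays, because $\xi$ can approach the boundary of its box. So the density is not Gaussian.
\end{proof}

\section{Conclusions}

The shrinkage patterns of PLS label the branches of an explicit inverse of the residual map. This gives closed-form laws for the residuals, directions and components at every step, under any noise distribution with a density. Under Gaussian noise it also gives finite-sample confidence regions for the directions. The law and the moments of the estimator are reduced to $n$ equations or $2n$ integrations. The negative shrinkages identified in \cite{Foschi} force singularities in its density.

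Two limitations remain. For $n\ge2$, the stationary points in \eqref{eq:density} are not given in closed form. The confidence regions concern whole vectors, and their projections on single coordinates are in general conservative. Short finite-sample intervals for one PLS coefficient are not obtained here.

\end{document}
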